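\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\newcommand{\pdef}{\mathcal{S}_+(n,n)}
\newcommand{\Rch}{\mathcal{R}}

\title{The exact reachable set and the number of switchings of the mean curvature drift control system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vertical Brownian motion for the submersion $GL(n)\to GL(n)/O(n)$ drives a deterministic mean curvature drift on positive definite matrices. Huang turned this drift into an invariant control system by varying the metric on $GL(n)$, and gave partial estimates of the reachable set. We determine that set for $n\geq 3$: a matrix $Q$ is reachable from $P$ in a given positive time if and only if the logarithms of the eigenvalues of $P^{-1}Q$ are positive and each is less than the sum of the others. Every such $Q$ is reached exactly by a polynomial control, and also by a control with $n-1$ constant pieces. The number $n-1$ is sharp.

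For each $m<n-1$, we show that the reachable targets which need at most $m$ pieces are described by one explicit linear inequality in the ordered logarithms, up to an additive error of at most $2m\log\frac{n-1}{m}$. The error vanishes when all eigenvalues but the largest coincide.
\end{abstract}

\tableofcontents

\section{Motivation and overview}

Notation is collected in Section \ref{notations}. We assume $n\geq3$, put $N=n-1$, and index the coordinates of $\mathbb{R}^n$ by $0,1,\dots,N$.

The question behind this paper is the following: where can a positive definite matrix $P=MM^*$ be steered, if all one may do is to shake $M$ along its orbit $MO(n)$ and choose the metric that defines the noise? A second question arises as soon as one wants to implement the steering: how many different metrics are needed?

\subsection{The control system and its reachable set}

For $R\in\pdef$, give $GL(n)$ the metric $\langle V,W\rangle_R=\tr RVW^*$. Huang \cite{Hua22} showed that the It\^o projection of Brownian motion onto the fibres of $M\mapsto MM^*$ has a deterministic image, which follows a reversed and scaled mean curvature flow. To write its velocity, set
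\begin{equation}
w_{ij}(\lambda)=\frac{1}{\lambda_i+\lambda_j},\qquad \alpha_i(\lambda)=\sum_{j\neq i}w_{ij}(\lambda).
\end{equation}
The velocity is $J$ for the metric $R=I$ and $J^R$ for the metric $R=G^*G$, where, for $U\in O(n)$,
\begin{equation}\label{drift}
\begin{split}
J(U\diag(\lambda)U^*)&=U\diag\big(\lambda_i\alpha_i(\lambda)\big)U^*,\\
J^R(P)&=G^{-1}J(GPG^*)G^{-*}.
\end{split}
\end{equation}
Letting the metric depend on time gives the $GL(n)$-invariant control system
\begin{equation}\label{system}
\dot P_t=J^{R_t}(P_t),\qquad R_t\in\pdef .
\end{equation}
We say that a control \textit{steers $P$ to $Q$ in time $T$} if an absolutely continuous path in $\pdef$ with $P_0=P$ and $P_T=Q$ satisfies \eqref{system} almost everywhere. No regularity is imposed on $R_t$.

The main theorem of \cite{Hua22} (Proposition 1.4 there) has three parts. Trajectories increase strictly in the Loewner order. The set $\mathfrak{a}(I)$ of velocities at $I$ is open, so the reachable set has interior points. Finally, limits of piecewise constant controls reach from $I$ all matrices
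\begin{equation}\label{huang set}
I+U\diag(e^{\mu})U^*,\qquad U\in O(n),\quad \mu\in\cone\{e_i+e_j\mid i\neq j\}.
\end{equation}

We replace these estimates by an exact description. Let $x(P,Q)\in\mathbb{R}^n$ list the logarithms of the eigenvalues of $P^{-1}Q$ in decreasing order, $x_0\geq\dots\geq x_N$.

\begin{theorem}\label{main thm}
Let $n\geq3$, $T>0$, $P,Q\in\pdef$ and $x=x(P,Q)$. The following are equivalent.
\begin{enumerate}
\item Some control steers $P$ to $Q$ in time $T$.
\item $x_N>0$ and $x_0<x_1+\dots+x_N$.
\item A control $R_t$ with $n-1$ constant pieces steers $P$ to $Q$ in time $T$.
\item A control $R_t$ whose entries are polynomials in $t$ steers $P$ to $Q$ in time $T$.
\end{enumerate}
In (3) the switching times may be prescribed. The number $n-1$ is sharp: fewer pieces do not suffice if $x_0\geq x_1+\dots+x_{N-1}+\frac13x_N$.
\end{theorem}

In particular the reachable set is the same for piecewise constant, regulated, Lipschitz and analytic controls. Its possible dependence on the class of controls was raised in \cite[Section 4]{Hua22}. The case $n=2$ is degenerate: there $J^R(P)=P/\tr RP$, and trajectories are rays.

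Several earlier results are close to Theorem \ref{main thm}. Huang observed that $\alpha$ takes values in $\cone\{e_i+e_j\}$ and proposed concatenating commuting pieces; we use the latter idea. Mostajeran and Sepulchre \cite[Theorem 3.9]{MS17} showed that, in the closed order of a $GL(n)$-invariant field of convex cones, $P$ precedes $Q$ exactly when $\log(P^{-1/2}QP^{-1/2})$ lies in the cone at $I$. Together with Huang's observation, this gives the necessity of (2) with weak inequalities. Sabbagh and Georgiou \cite[Theorem 10]{SG26} use commuting pieces to find the set reachable from a scalar matrix for a different system, the Lyapunov equation with an isospectral gain.

The map $\alpha$ also occurs in the work of Hillar and Wibisono on weighted random graphs \cite[Proposition 2.1 and Section 3.3]{HW13}. They show that it is a bijection from $\{\lambda\mid\lambda_i+\lambda_j>0\text{ for }i\neq j\}$ onto the interior of $\cone\{e_i+e_j\}$. This domain allows a negative $\lambda_i$, which no metric produces. So the velocities of \eqref{system} do not fill the open cone, and switching is unavoidable. Our contribution is the exact attainment of targets by genuine metrics, and the count of the metrics needed.

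\subsection{Reachability with a given number of metrics}

Let $\Rch_m(P)$ be the set of matrices to which $P$ is steered by a control that is constant on each of $m$ consecutive intervals. It does not depend on the intervals (Lemma \ref{one piece}), and it increases with $m$, since an interval may be subdivided. For $1\leq m\leq N$ define
\begin{equation}
c_k=\frac{2}{k(k+1)},\qquad L_m(x)=\sum_{k=1}^N c_{\lceil k/m\rceil}\,x_k .
\end{equation}
Thus $L_m$ weights successive blocks of $m$ coordinates by $1,\frac13,\frac16,\frac1{10},\dots$, and does not involve $x_0$. For $1\leq l\leq m$ let $N_l$ be the number of $k\in\{1,\dots,N\}$ with $k\equiv l \pmod m$, and put
\begin{equation}
E_m=\sum_{l=1}^m\log N_l\leq m\log\frac{N}{m}.
\end{equation}

\begin{theorem}\label{pieces thm}
Let $n\geq3$, $1\leq m\leq N$ and $P\in\pdef$. Consider targets $Q$ for which $x=x(P,Q)$ has $x_N>0$.
\begin{enumerate}
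\item If $Q\in\Rch_m(P)$, then $x_0<L_m(x)$.
\item Conversely, $Q\in\Rch_m(P)$ if $x_0<x_1+\dots+x_m$, or if
\begin{equation}\label{inner}
x_0<L_m(x)-2\min\{E_m,\;m(x_1-x_N)\}.
\end{equation}
\item If $K$ is a constant such that every such target with $x_0<L_m(x)-K$ belongs to $\Rch_m(P)$, then $K\geq E_m/2$.
\end{enumerate}
\end{theorem}

No commutativity is assumed in (1). By (2), the inequality in (1) describes $\Rch_m(P)$ exactly when $m=N$, and for every $m$ on targets with $x_1=\dots=x_N$. In general the theorem leaves undecided a band of width at most $2E_m$, however large $x$ is. By (3), this constant is optimal up to a factor $4$ for all $n$ and $m$. For $n=3$, Example \ref{n=3} gives the least number of pieces for every target.

Section 3 studies a single piece. Section 4 combines pieces and proves both theorems. It also treats the other notion of a constant piece used in \cite{Hua22}, in which a left invariant vector field is held fixed instead of the metric.

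\subsection{Notations and abbreviations}\label{notations}
\begin{itemize}
\item Matrices are real, $A^*$ is the transpose, and $A^{-*}=(A^{-1})^*$. The set of positive definite $n\times n$ matrices is $\pdef$. Its elements are also regarded as quadratic forms, and $\leq$ is the Loewner order.
\item Products, exponentials and logarithms of vectors are taken coordinatewise. The standard basis is $\{e_i\}$.
\item A vector is \textit{positive} if all its coordinates are, and \textit{ordered} if its coordinates are nonincreasing. It is \textit{tied} if it is positive and its largest value occurs at least twice.
\item Vectors in $\mathbb{R}^N$ are indexed by $1,\dots,N$, so $L_m$ applies to them too. For ordered $y\in\mathbb{R}^N$ and $k\geq0$, we write $S_k(y)=y_1+\dots+y_{\min\{k,N\}}$.
\item Superscripts $l$ and $\nu$ are labels, not powers.
\end{itemize}

\section{Preliminaries}

\subsection{The drift}

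Formula \eqref{drift} is taken from \cite[Propositions 1.2 and 1.3]{Hua22} and is our definition of the system. To check its normalisation, let $M=U\diag(\lambda)^{1/2}$. The vectors $\sqrt{w_{ij}}\,M(e_ie_j^*-e_je_i^*)$, $i<j$, are a Frobenius orthonormal basis of the vertical space. The It\^o correction for $MM^*$ is the sum of $VV^*$ over this basis, which is $M\diag(\alpha)M^*$. The formula for $J^R$ follows because $M\mapsto GM$ is an isometry from $\langle\cdot,\cdot\rangle_R$ to the Frobenius metric.

The field $J$ is homogeneous of degree zero. It is smooth, since
\[
J(P)=\int_0^\infty Pe^{-sP}\,\tr(e^{-sP})\,ds-\tfrac12I .
\]
Given $R$ and $P$, we may choose $G$ with $G^*G=R$ and $GPG^*=\diag(\lambda)$. With $M=G^{-1}\diag(\lambda)^{1/2}$ we then have
\begin{equation}\label{normal form}
P=MM^*,\qquad J^R(P)=M\diag(\alpha(\lambda))M^* .
\end{equation}

We shall use $\alpha$ on the set
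\[
D=\{\lambda\in[0,\infty)^n\mid\text{at most one coordinate is zero}\}.
\]
Direct calculation gives
\begin{align}
\sum_j\alpha_j-2\alpha_i&=2\sum_{j<k,\;j,k\neq i}w_{jk}>0,\label{polygon}\\
\alpha_i-\alpha_j&=(\lambda_j-\lambda_i)\sum_{k\neq i,j}w_{ik}w_{jk}.\label{reversal}
\end{align}
Both sums on the right are nonempty because $n\geq3$. By \eqref{reversal}, $\alpha$ reverses the order of the coordinates (cf.\ \cite[Proposition 2.4]{HW13}).

\subsection{Relative eigenvalues}

Let $A,B$ be positive definite forms on a $d$-dimensional space. The \textit{log-spectrum} of $(A,B)$ is the ordered vector of logarithms of the eigenvalues of $A^{-1}B$. It does not depend on the basis. For a subspace $F$ put
\[
\delta_F(A,B)=\log\frac{\det B|_F}{\det A|_F},
\]
using any basis of $F$. This is the sum of the log-spectrum of the restricted pair, and $\delta_F(A,B)+\delta_F(B,C)=\delta_F(A,C)$.

\begin{proposition}\label{interlacing}
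(Cauchy interlacing, cf.\ \cite[Section III.1]{Bha97}, with $A$ as the inner product.) Let $a_1\geq\dots\geq a_d$ be the log-spectrum of $(A,B)$, and $b_1\geq\dots\geq b_k$ that of its restriction to a $k$-dimensional subspace. Then $a_j\geq b_j\geq a_{j+d-k}$. Consequently
\begin{equation}\label{max formula}
a_1+\dots+a_k=\max_{\dim F=k}\delta_F(A,B).
\end{equation}
\end{proposition}

The next lemma is a multiplicative analogue of the Rotfel'd--Thompson majorization, which says that the spectrum of a direct sum of positive semidefinite matrices is majorized by that of their sum, padded with zeros.

\begin{lemma}\label{chain}
Let $A_0\leq A_1\leq\dots\leq A_m$ be positive definite forms on an $N$-dimensional space. Let $y^l$ be the log-spectrum of $(A_{l-1},A_l)$ and $y$ that of $(A_0,A_m)$. For all integers $k_1,\dots,k_m\geq0$,
\[
\sum_{l=1}^mS_{k_l}(y^l)\leq S_{k_1+\dots+k_m}(y).
\]
\end{lemma}

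\begin{proof}
By \eqref{max formula}, choose $F_l$ of dimension $\min\{k_l,N\}$ with $\delta_{F_l}(A_{l-1},A_l)=S_{k_l}(y^l)$. Let $F=F_1+\dots+F_m$. The log-spectrum of $(A_{l-1}|_F,A_l|_F)$ is nonnegative, so \eqref{max formula}, applied inside $F$, gives $\delta_{F_l}(A_{l-1},A_l)\leq\delta_F(A_{l-1},A_l)$. The right sides add up to $\delta_F(A_0,A_m)\leq S_{\dim F}(y)$. Finally, $\dim F\leq\sum k_l$ and $y$ is nonnegative.
\end{proof}

\section{The mean curvature flow under a fixed metric}

\subsection{The endpoint map}

Under a fixed metric the system reduces to
\begin{equation}\label{flow}
\dot\lambda_i=\lambda_i\alpha_i(\lambda)=\sum_{j\neq i}\frac{\lambda_i}{\lambda_i+\lambda_j}.
\end{equation}
This vector field is smooth near $D$. A zero coordinate stays zero, and a positive coordinate increases with speed at most $N$. Hence the solution $\lambda(t)$ starting at $\lambda\in D$ exists in $D$ for all $t\geq0$ and depends continuously on $\lambda$. By symmetry and uniqueness, the sign of $\lambda_i(t)-\lambda_j(t)$ is constant in time.

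\begin{definition}
The \textit{endpoint map} $\Phi:D\to(0,\infty)^n$ and the set $\Omega$ are
\[
\Phi(\lambda)=\int_0^1\alpha(\lambda(t))\,dt,\qquad \Omega=\Phi\big((0,\infty)^n\big).
\]
\end{definition}

Thus $\lambda(1)=\lambda e^{\Phi(\lambda)}$. The map $\Phi$ is continuous and commutes with permutations. By \eqref{reversal}, $\Phi_i-\Phi_j$ has the sign of $\lambda_j-\lambda_i$.

\begin{lemma}\label{one piece}
Let $\tau>0$. A constant control steers $P$ to $Q$ in time $\tau$ if and only if $x(P,Q)\in\Omega$. If $x(P,Q)$ is a sum of $m$ elements of $\Omega$, then $Q\in\Rch_m(P)$.
\end{lemma}

\begin{proof}
Given $R$, choose $G$ with $G^*G=R$ and $GPG^*=\tau\diag(\lambda)$. The unique trajectory satisfies $GP_tG^*=\tau\diag(\lambda(t/\tau))$. So $x(P,P_\tau)$ is a permutation of $\Phi(\lambda)$.

Conversely, put $x=x(P,Q)$ and write $P=MM^*$, $Q=M\diag(e^x)M^*$. If $x=\Phi(\lambda)$, take $G=\diag(\tau\lambda)^{1/2}M^{-1}$; the same formula gives $P_\tau=Q$. If $x=x^1+\dots+x^m$ with $x^l\in\Omega$, apply this to consecutive matrices $M\diag(e^{x^1+\dots+x^l})M^*$.
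\end{proof}

To see that $\Omega$ is open we use the standard device of differentiating an $\ell^1$ distance between two solutions.

\begin{lemma}\label{open}
The set $\Omega$ is open, and $\Phi:(0,\infty)^n\to\Omega$ is a homeomorphism.
\end{lemma}

\begin{proof}
By invariance of domain it suffices to prove injectivity. Let $\lambda(t),\mu(t)$ be positive solutions of \eqref{flow}, and let $v=\log\lambda-\log\mu$, so $\dot v=\alpha(\lambda)-\alpha(\mu)$. At each time choose $s_i\in\{\pm1\}$ with $s_iv_i=|v_i|$; if $v_i=0$, require also $s_i\dot v_i=|\dot v_i|$. The right derivative of $\|v\|_1$ is
\begin{align*}
\sum_is_i\dot v_i&=\sum_{i<j}(s_i+s_j)\big(w_{ij}(\lambda)-w_{ij}(\mu)\big)\\
&=-2\sum_{i<j,\;s_i=s_j}|w_{ij}(\lambda)-w_{ij}(\mu)|\leq0 .
\end{align*}
Suppose the two initial points have the same image under $\Phi$. Then $v(1)=v(0)$, so $\|v\|_1$ is constant on $[0,1]$. Therefore, at each $t<1$, the equality $s_i=s_j$ with $i\neq j$ forces $\lambda_i+\lambda_j=\mu_i+\mu_j$, and hence $v_i=v_j=0$.

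Assume $v_i(0)\neq0$ for some $i$. For small $t$, all the $s_j$ with $j\neq i$ must then equal $-s_i$. There are at least two such $j$, so $v_j(t)=0$ for all $j\neq i$ and all small $t$. But then $\dot v_j=w_{ij}(\lambda)-w_{ij}(\mu)\neq0$, a contradiction.
\end{proof}

\begin{lemma}\label{boundary}
Every positive $x\in\partial\Omega$ equals $\Phi(\lambda)$ for some $\lambda\in D$ with a zero coordinate $\lambda_i$. In particular $x_i>x_j$ for all $j\neq i$.
\end{lemma}

\begin{proof}
For positive $\lambda$ and $j\neq i$, the bounds on the speeds give
\[
\int_0^1\frac{dt}{\lambda_i+\lambda_j+2Nt}\leq\Phi_i(\lambda)\leq\frac{N}{\lambda_i}.
\]
Take positive $\lambda^\nu$ with $\Phi(\lambda^\nu)\to x$. By the upper bound the sequence is bounded. By the lower bound each $\lambda_i^\nu+\lambda_j^\nu$ stays away from zero. So a subsequence converges to some $\lambda\in D$, and $\Phi(\lambda)=x$. Since $\Omega$ is open, $x\notin\Omega$, and $\lambda$ has a zero coordinate. The last assertion holds because $\Phi$ reverses order.
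\end{proof}

\begin{corollary}\label{tied}
Every tied vector belongs to $\Omega$.
\end{corollary}

\begin{proof}
The positive vectors with $x_0=x_1=\max_jx_j$ form a convex set. It contains $\Phi(1,\dots,1)\in\Omega$, and by Lemma \ref{boundary} it misses $\partial\Omega$. So it lies in $\Omega$. Now permute the coordinates.
\end{proof}

\subsection{The largest eigenvalue}

We next find how far the largest coordinate of a point of $\Omega$ can exceed the others. Since $\sum_{j=1}^{k-1}c_j=2(k-1)/k$, the weights $c_k$ satisfy
\begin{equation}\label{weights}
\sum_{j=1}^{k-1}(c_j+c_k)=2(1-c_k).
\end{equation}
Also $\alpha_0=\sum_{k\geq1}w_{0k}$ and $L_1(\alpha)=\sum_{k\geq1}c_kw_{0k}+\sum_{1\leq j<k}(c_j+c_k)w_{jk}$. Subtracting and using \eqref{weights} yields the identity
\begin{equation}\label{identity}
L_1(\alpha)-\alpha_0=\sum_{1\leq j<k\leq N}(c_j+c_k)\Big(w_{jk}-\frac12w_{0k}\Big).
\end{equation}

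\begin{lemma}\label{one piece bound}
If $x$ is ordered and lies in $\Omega$ or in $\alpha((0,\infty)^n)$, then $x_0<L_1(x)$.
\end{lemma}

\begin{proof}
Write $x=\Phi(\lambda)$ or $x=\alpha(\lambda)$. Then $0<\lambda_0\leq\dots\leq\lambda_N$, and this persists along \eqref{flow}. For $1\leq j<k$ we have $w_{jk}\geq1/(2\lambda_k)>w_{0k}/2$. So \eqref{identity} is positive, and so is its integral over time.
\end{proof}

On $\partial\Omega$ this inequality is an equality up to a bounded error. We state the two forms of this fact that we need.

\begin{lemma}\label{gap}
Let $x^\nu\in\mathbb{R}^n$ be a sequence of positive ordered vectors, let $1\leq q\leq N$, and write $g(x)=L_1(x)-x_0$.
\begin{enumerate}
\item Suppose $x^\nu\in\partial\Omega$ and $(x_1^\nu,\dots,x_N^\nu)\to(a_1,\dots,a_q,0,\dots,0)$ with $a_q>0$. Then $\limsup g(x^\nu)\leq2\min\{\log q,\;a_1-a_q\}$.
\item Suppose $x^\nu\in\Omega$, $x_1^\nu-x_2^\nu\to\infty$ and $x_q^\nu\to\infty$. Then $\liminf g(x^\nu)\geq\frac12\log q$.
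\end{enumerate}
\end{lemma}

\begin{proof}
First fix a positive ordered $x\in\partial\Omega$. By Lemma \ref{boundary} it comes from a solution of \eqref{flow} with $0=\lambda_0<\lambda_1\leq\dots\leq\lambda_N$. In this proof indices run over $1,\dots,N$. Put $p_k=1/\lambda_k=w_{0k}$, so that $\alpha_0=\sum p_k$, and for $k\geq2$ put
\[
d_k=w_{1k}-\frac{p_k}{2}=\frac{p_k(p_1-p_k)}{2(p_1+p_k)},\qquad d=\sum_{k\geq2}d_k .
\]
For $j<k$ we have $0\leq w_{jk}-p_k/2\leq d_k$. Hence \eqref{identity}, \eqref{weights} and $c_1=1$ give
\begin{equation}\label{rate}
d\leq L_1(\alpha)-\alpha_0\leq2d .
\end{equation}

We compare $d$ with the derivative of the bounded function
\[
V=\log(\lambda_1\alpha_0)=\log\sum_k\frac{\lambda_1}{\lambda_k}\in[0,\log N].
\]
From $\dot p_k=-p_k\alpha_k$ and $(p_j+p_k)w_{jk}=p_jp_k$ we get
\[
-\dot\alpha_0=\sum_kp_k^2+\sum_{j<k}p_jp_k=\frac12\Big(\alpha_0^2+\sum_kp_k^2\Big).
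\]
Since $\alpha_1-\alpha_0/2=d+p_1/2$, it follows that
\[
\dot V=\alpha_1-\frac{\alpha_0}{2}-\frac{\sum_kp_k^2}{2\alpha_0}=d+\sum_{k\geq2}\frac{p_k(p_1-p_k)}{2\alpha_0}.
\]
As $\alpha_0\geq p_1+p_k$, we obtain $d\leq\dot V\leq2d$. Let $r_k=\lambda_1(1)/\lambda_k(1)\in(0,1]$, so $r_1=1$. Integrating \eqref{rate} gives
\begin{equation}\label{Delta}
\frac{\Delta}{2}\leq g(x)\leq2\Delta,\qquad \Delta=V(1)-V(0)=\log\frac{\sum_kr_k}{\sum_kr_ke^{x_k-x_1}}.
\end{equation}

Next we show that for $k\geq2$,
\begin{equation}\label{ratios}
1-\frac{4N\log N}{x_k}\leq r_k\leq\frac{x_k}{1-e^{-x_1}} .
\end{equation}
The speed $\dot\lambda_k=\frac12+\sum_{j=1}^N\lambda_k/(\lambda_k+\lambda_j)$ is at least $\dot\lambda_1$. So $\lambda_k(1)(1-e^{-x_k})\geq\lambda_1(1)(1-e^{-x_1})$, which gives the upper bound. For the lower bound, $\lambda_1/\lambda_k$ is nondecreasing in time because $\alpha_1\geq\alpha_k$. Hence on $[0,1]$,
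\[
d_k=p_k\frac{1-\lambda_1/\lambda_k}{2(1+\lambda_1/\lambda_k)}\geq\frac{1-r_k}{4}\,p_k\geq\frac{1-r_k}{4N}\,\alpha_k .
\]
Integrate, and use $\int_0^1d_k\,dt\leq\Delta\leq\log N$.

(1) The denominator in \eqref{Delta} is at least $1$, and at least $e^{x_q-x_1}\sum_{k\leq q}r_k$. Therefore
\[
e^\Delta\leq\min\{q,\,e^{x_1-x_q}\}+\sum_{k>q}r_k .
\]
Along the sequence the last sum tends to zero by \eqref{ratios}. Now apply \eqref{Delta}.

(2) Increase $x_0^\nu$ until the vector first leaves $\Omega$, which it does by Lemma \ref{one piece bound}. This decreases $g$ and produces a positive ordered point of $\partial\Omega$ with the same other coordinates. For these points the denominator in \eqref{Delta} tends to $1$, and $r_k\to1$ for $k\leq q$ by \eqref{ratios}. Hence $\liminf\Delta\geq\log q$, and \eqref{Delta} applies.
\end{proof}

\section{Controllability}

\subsection{Obstructions}

\begin{proof}[Proof of Theorem \ref{main thm}, (1)$\Rightarrow$(2)]
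By \eqref{normal form}, $\dot P_t$ is positive definite almost everywhere. So $Q-P$ is positive definite and $x_N>0$. Choose $v\neq0$ with $Qv=e^{x_0}Pv$. For almost every $t$, \eqref{normal form} and \eqref{polygon} give
\[
\frac{d}{dt}\big(\log\det P_t-2\log v^*P_tv\big)\geq\sum_j\alpha_j-2\max_i\alpha_i>0 .
\]
Integrating over $[0,T]$ yields $\sum_jx_j-2x_0>0$.
\end{proof}

For a bound that involves the number of pieces, the difficulty is that different pieces have different eigenvectors. We restrict all of them to one hyperplane, determined by the target.

\begin{proof}[Proof of Theorem \ref{pieces thm} (1)]
Let $P=P^0\leq P^1\leq\dots\leq P^m=Q$ be the endpoints of the pieces, so $x^l=x(P^{l-1},P^l)\in\Omega$. Take an eigenbasis of $P^{-1}Q$, and let $W$ be the span of the vectors belonging to $x_1,\dots,x_N$. The log-spectrum of $(P|_W,Q|_W)$ is $y=(x_1,\dots,x_N)$. Let $y^l$ be that of $(P^{l-1}|_W,P^l|_W)$.

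By Proposition \ref{interlacing}, $y_k^l\geq x_k^l$ for $1\leq k\leq N$. Hence
\[
x_0=\delta_{\mathbb{R}^n}(P,Q)-\delta_W(P,Q)=\sum_l\Big(\sum_{k=0}^Nx_k^l-\sum_{k=1}^Ny_k^l\Big)\leq\sum_lx_0^l .
\]
The numbers $b_k=c_k-c_{k+1}$ are positive, and $\sum_{k\geq j}b_k=c_j$. So Lemma \ref{chain} gives
\begin{equation}\label{abel}
\sum_lL_1(y^l)=\sum_{k=1}^\infty b_k\sum_lS_k(y^l)\leq\sum_{k=1}^\infty b_kS_{mk}(y)=L_m(x).
\end{equation}
Together with Lemma \ref{one piece bound}, we obtain
\begin{equation}\label{string}
x_0\leq\sum_lx_0^l<\sum_lL_1(x^l)\leq\sum_lL_1(y^l)\leq L_m(x),
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pieces thm} (3)]
Fix $K'>K$. Let $z=(2,\dots,2,1,\dots,1)\in\mathbb{R}^N$, with $m$ entries equal to $2$. Since $L_m(z)>2$, the vector $x=(tL_m(z)-K',\,tz)$ is positive and ordered for large $t$. By hypothesis, a target with this log-spectrum lies in $\Rch_m(P)$. We keep the notation of the preceding proof, with $y=tz$, and let $t\to\infty$.

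Lemma \ref{chain}, with one $k_l$ equal to $1$ and the others zero, gives $y_1^l\leq2t$. So along a sequence of values of $t$, each $y^l/t$ converges to an ordered vector $z^l\in[0,2]^N$. The two ends of \eqref{string} differ by $K'$, so every gap in it is at most $K'$. It follows that $x_k^l/t\to z_k^l$ for $k\geq1$. Since \eqref{abel} holds term by term, it also follows that
\begin{equation}\label{tight}
\sum_lS_k(z^l)=S_{mk}(z)\qquad\text{for all }k\geq1 .
\end{equation}

The case $k=1$ forces $z_1^l=2$ for every $l$. Lemma \ref{chain}, with one $k_l$ equal to $2$ and the others equal to $1$, then gives $2m+z_2^l\leq S_{m+1}(z)\leq2m+1$. Thus $z_k^l\leq1$ for $k\geq2$, and $x_1^l-x_2^l\to\infty$. Taking differences in \eqref{tight},
\[
\sum_lz_k^l=\#\{l\mid N_l\geq k\}\qquad(2\leq k\leq N).
\]
Let $q_l\geq1$ be the number of positive coordinates of $z^l$. The terms on the left are at most $1$, so $\#\{l\mid q_l\geq k\}\geq\#\{l\mid N_l\geq k\}$ for every $k$. Hence $\sum_l\log q_l\geq E_m$. As $x^l_{q_l}\to\infty$, Lemma \ref{gap} (2) and \eqref{string} give
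\[
K'\geq\liminf\sum_lg(x^l)\geq\frac12\sum_l\log q_l\geq\frac{E_m}{2}.
\]
Let $K'$ decrease to $K$.
\end{proof}

\subsection{Construction}

We deal the coordinates $x_1,\dots,x_N$ out to the $m$ pieces in turn, and let all pieces contribute to $x_0$. Points of $\Omega$ are positive, so each piece also receives a small share of the coordinates dealt to the others.

\begin{proof}[Proof of Theorem \ref{pieces thm} (2)]
By Lemma \ref{one piece} it suffices to write $x$ as a sum of $m$ elements of $\Omega$. For $0<\varepsilon\leq1/m$ and $1\leq l\leq m$ define positive vectors $y^l(\varepsilon)\in\mathbb{R}^N$ by
\[
y_k^l(\varepsilon)=
\begin{cases}
(1-(m-1)\varepsilon)\,x_k,&k\equiv l\pmod m,\\
\varepsilon x_k,&\text{otherwise}.
\end{cases}
\]
They add up to $(x_1,\dots,x_N)$. The function $h(\varepsilon)=\sum_l\max_ky_k^l(\varepsilon)$ is continuous, with
\[
h(1/m)=x_1\leq x_0,\qquad\lim_{\varepsilon\to0}h(\varepsilon)=x_1+\dots+x_m .
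\]

Suppose first that $h(\varepsilon)\geq x_0$ for some $\varepsilon$. This is the case whenever $x_0<x_1+\dots+x_m$. Then $h(\varepsilon)=x_0$ for some $\varepsilon$, and
\begin{equation}\label{tied sum}
x=\sum_{l=1}^m\big(\max_ky_k^l(\varepsilon),\;y^l(\varepsilon)\big)
\end{equation}
is a sum of $m$ tied vectors. They lie in $\Omega$ by Corollary \ref{tied}.

It remains to treat the case where $h<x_0$ everywhere and \eqref{inner} holds. For positive $y\in\mathbb{R}^N$, let $\sigma(y)$ be the least $s\geq\max_ky_k$ with $(s,y)\notin\Omega$. It exists by Lemmas \ref{open} and \ref{one piece bound}. By Corollary \ref{tied} it exceeds $\max_ky_k$, so $(\sigma(y),y)\in\partial\Omega$. It is invariant under permutations of $y$.

As $\varepsilon\to0$, the ordered rearrangement of $y^l(\varepsilon)$ tends to
\[
(x_l,x_{l+m},x_{l+2m},\dots,0,\dots,0),
\]
which has $N_l$ positive coordinates. The values of $L_1$ on these $m$ limits add up to $L_m(x)$. By Lemma \ref{gap} (1) and \eqref{inner},
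\[
\liminf_{\varepsilon\to0}\sum_l\sigma(y^l(\varepsilon))\geq L_m(x)-2\sum_l\min\{\log N_l,\;x_1-x_N\}>x_0 .
\]
So $h(\varepsilon)<x_0<\sum_l\sigma(y^l(\varepsilon))$ for some $\varepsilon$. Choose numbers $s_l$ with $\max_ky_k^l(\varepsilon)\leq s_l<\sigma(y^l(\varepsilon))$ and $\sum_ls_l=x_0$. The vectors $(s_l,y^l(\varepsilon))$ lie in $\Omega$ and add up to $x$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main thm}]
Theorem \ref{pieces thm} (2) with $m=N$ gives (2)$\Rightarrow$(3), and Lemma \ref{one piece} allows any switching times. Theorem \ref{pieces thm} (1) with $m=N-1$ gives the sharpness statement, since $L_{N-1}(x)=x_1+\dots+x_{N-1}+\frac13x_N$. Both (3) and (4) imply (1). It remains to prove (2)$\Rightarrow$(4).

Write $P=MM^*$ and $Q=M\diag(e^x)M^*$. For a positive vector function $\rho$, the control $R_t=M^{-*}\diag(\rho(t))M^{-1}$ produces $P_t=M\diag(e^{u(t)})M^*$, where
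\begin{equation}\label{diagonal}
\dot u=\alpha(\rho e^u),\qquad u(0)=0 .
\end{equation}
By \eqref{tied sum}, $x=x^1+\dots+x^N$ with $x^l\in\Omega$. Let $B\subset\mathbb{R}^n$ be a closed ball about $0$ with $x^N+B\subset\Omega$. Let $\chi_1,\dots,\chi_N$ be the indicator functions of a partition of $[0,T]$ into intervals of length $\tau=T/N$. For $b\in B$ put
\begin{align*}
\rho_b^l&=\tau\,\Phi^{-1}(x^l)\,e^{-(x^1+\dots+x^{l-1})}\qquad(l<N),\\
\rho_b^N&=\tau\,\Phi^{-1}(x^N+b)\,e^{-(x^1+\dots+x^{N-1})}.
\end{align*}
As in Lemma \ref{one piece}, the step function $\sum_l\chi_l\rho_b^l$ gives $u(T)=x+b$. By Lemma \ref{open} the vectors $\rho_b^l$ are continuous in $b$, so they lie in a fixed box $[a,A]^n$ with $a>0$.

Replace each $\chi_l$ by its Bernstein polynomial of degree $\nu$ on $[0,T]$. These polynomials are nonnegative there and add up to $1$. They converge to $\chi_l$ at its points of continuity, hence in $L^1$. The resulting polynomial functions $\rho$ take values in $[a,A]^n$ and converge to the step functions in $L^1$, uniformly in $b$.

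All the corresponding solutions of \eqref{diagonal} stay in $[0,NT/a]^n$, and $\alpha(\rho e^u)$ is Lipschitz in $(\rho,u)$ on the product of the two boxes. By Gr\"onwall's inequality, the endpoint for the polynomial control is $x+b+\eta_\nu(b)$, where $\eta_\nu$ is continuous and tends to zero uniformly on $B$. For large $\nu$, the map $-\eta_\nu$ sends $B$ to itself. By Brouwer's theorem it has a fixed point $b$, and for this $b$ the endpoint is exactly $x$.
\end{proof}

\begin{remark}
Theorem \ref{main thm} contains the inclusion \eqref{huang set}. If $\mu\in\cone\{e_i+e_j\}$, then $\mu_i\leq\sum_{j\neq i}\mu_j$, so $1<1+e^{\mu_i}<\prod_{j\neq i}(1+e^{\mu_j})$ for $n\geq3$. The inclusion is strict: the matrices \eqref{huang set} are all at least $2I$, while $sI$ is reachable from $I$ for every $s>1$.
\end{remark}

\begin{example}\label{n=3}
Let $n=3$, and let $q_0\geq q_1\geq q_2$ be the eigenvalues of $P^{-1}Q$. The target is reachable exactly when $q_2>1$ and $q_0<q_1q_2$. In that case $\theta=\sqrt{q_1q_2/q_0}$ lies in $(1,q_2)$. We claim that one piece suffices if and only if
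\begin{equation}
f(\theta):=(\theta^3-\theta)\Big(\frac{1}{q_1-\theta}+\frac{1}{q_2-\theta}\Big)>2 .
\end{equation}
Otherwise exactly two are needed.

To see this, let $(s,x_1,x_2)\in\partial\Omega$ with $s\geq x_1$. By Lemma \ref{boundary} it comes from a solution $(0,a(t),b(t))$ of \eqref{flow}. Here $\dot a+\dot b=3$ and $\dot b-\dot a=(b-a)/(a+b)$. Define $\vartheta>1$ by $\log\vartheta=\int_0^1dt/(a+b)$. Then $s=x_1+x_2-2\log\vartheta$, and the initial values $a,b$ satisfy
\[
q_1a+q_2b=\vartheta^3(a+b),\qquad q_2b-q_1a=\vartheta(b-a).
\]
Hence $(q_1-\vartheta)a=(q_2-\vartheta)b=\frac12(\vartheta^3-\vartheta)(a+b)$, which gives $\vartheta<q_2$ and $f(\vartheta)=2$. Since $f$ is strictly increasing on $(1,q_2)$, the half-line $s\geq x_1$ meets $\partial\Omega$ only once. It starts in $\Omega$ by Corollary \ref{tied} and ends outside by Lemma \ref{one piece bound}. So $x\in\Omega$ if and only if $\theta>\vartheta$, which is the claim.

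For instance, from $I$ the target $\diag(q_0,8,8)$ needs one piece for $8\leq q_0<16$ and two for $16\leq q_0<64$. It is unreachable for $q_0\geq64$.
\end{example}

\subsection{Exponential pieces}

In \cite[Section 4.3]{Hua22}, a piecewise constant control holds a left invariant vector field on $GL(n)$ fixed on each interval. The corresponding \textit{exponential piece} is a path
\[
P_t=Me^{tC}M^*,\qquad C\in\mathfrak{a}(I)=\{U\diag(\alpha(\lambda))U^*\mid U\in O(n),\ \lambda\in(0,\infty)^n\},
\]
with $M\in GL(n)$. It solves \eqref{system} for $R_t=G_t^*G_t$, where $G_t=\diag(\lambda)^{1/2}U^*e^{-tC/2}M^{-1}$. The sharp count is the same for this notion.

\begin{proposition}
Let $n\geq3$. Then $P$ can be joined to $Q$ by $n-1$ exponential pieces of prescribed positive durations if and only if $x=x(P,Q)$ satisfies condition (2) of Theorem \ref{main thm}. If $m\leq N$ exponential pieces suffice, then $x_0<L_m(x)$. In particular $n-1$ is sharp.
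\end{proposition}

\begin{proof}
Condition (2) is necessary by Theorem \ref{main thm}. Since $\alpha$ is homogeneous, Lemma \ref{one piece} holds for exponential pieces with $\Omega$ replaced by $\Omega'=\alpha((0,\infty)^n)$. The proof of Theorem \ref{pieces thm} (1) used only that the $x^l$ are positive and satisfy Lemma \ref{one piece bound}. So it applies unchanged.

For sufficiency, by \eqref{tied sum} it is enough to show that every tied vector $\xi$ lies in $\Omega'$. Consider the negative log-likelihood of \cite{HW13}, restricted to $D$:
\[
\lambda\mapsto\sum_i\xi_i\lambda_i-\sum_{i<j}\log(\lambda_i+\lambda_j).
\]
Its sublevel sets in $D$ are compact because $\xi$ is positive, so it has a minimiser $\lambda\in D$. There $\xi_j=\alpha_j(\lambda)$ if $\lambda_j>0$, and $\xi_i\geq\alpha_i(\lambda)$ if $\lambda_i=0$. In the latter case \eqref{reversal} would give $\xi_i\geq\alpha_i>\alpha_j=\xi_j$ for all $j\neq i$, which is impossible for a tied vector. Hence $\lambda$ is positive and $\xi=\alpha(\lambda)$.
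\end{proof}

\end{document}
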